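# Sharp Bounds for Sparse Cutting-planes with Overlapping Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a list of supports for a mixed integer linear program (MILP), and add to its linear relaxation all valid inequalities on these supports. For packing problems, Dey, Molinaro and Wang bounded the ratio between the resulting value and the integer optimum by a fractional mixed chromatic number $\eta$. We replace $\eta$ by a data-independent parameter that is never larger and can be polynomially smaller. We then determine the worst-case ratio when the supports contain the rows of the formulation, have size at most $r$, and cover each variable at most $k$ times. For every fixed $k\ge2$ it is $\Theta\big((r/\log r)^{1-1/k}\big)$, whereas $\eta$ can be of order $r$. We also find the exact worst-case ratio for every block interaction graph and every support list, for packing problems, covering problems and problems with an arbitrary matrix. For the last two classes this improves the earlier bounds.

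## 1 Introduction

### 1.1 Motivation and goal

A MILP solver generates many more cutting-planes than it can afford to keep, and it tends to keep the sparse ones. The cost of this preference was studied geometrically in [9]; see also the survey [7]. Dey, Molinaro and Wang [8] then bounded the cost using only the positions of the zeros in the constraint matrix and the list of supports allowed for the cuts. By their main theorem, sparse cuts approximate a packing problem within the fractional mixed chromatic number $\eta$ of an interaction graph. They showed that this is tight for particular lists on stars and cycles. Our goal is to improve this theorem.

Why should a better bound exist? The proof in [8] builds feasible solutions from pieces that do not interact. When supports overlap, it must therefore set most variables to zero. However, solutions on overlapping supports can also be combined, by taking their coordinatewise minimum. We show that this can be polynomially more efficient.

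Which formulations benefit? Many packing models consist of subsystems, each with arbitrarily many rows on at most $r$ variables, and each variable takes part in only $k$ subsystems. For example, $k=2$ if the variables are the edges of a graph and every vertex imposes arbitrary packing constraints on its edges. Amano [1] studies approximation algorithms in this setting. Since a variable may appear in arbitrarily many rows, the guarantees for column-sparse programs [3] give no bound in terms of $k$.

What is known beyond [8]? The closest later work is by Cifuentes, Dey and Xu [6], who prove multiplicative bounds for a hierarchy of stronger Lagrangian relaxations of tree-structured packing and covering problems. Algorithms for such relaxations appear in [2], and an average-case analysis of two-stage problems in [10]. We know of no earlier improvement of the bounds of [8] for general sparsity patterns.

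### 1.2 The nature of the results

1. For every packing problem and every support list, we prove a data-independent bound $\theta\le\eta$ (Theorem 6).
2. For subsystems as above, we prove the bound $O_k\big((r/\log r)^{1-1/k}\big)$ (Theorem 8). This is our main result. It allows general integer and continuous variables.
3. This order is attained on every regular pattern in which two supports share at most one variable. On these patterns $\eta\ge r/2$ (Theorem 9). For $k=2$, a guarantee of order $r$ thus becomes the optimal $\sqrt{r/\log r}$.
4. If only the interaction graph between blocks and the list are known, we find the exact worst-case ratio for all three problem classes of [8] (Theorems 11, 13 and 14). For packing it equals $\eta$, so any improvement has to look inside the blocks, as ours does.

Section 2 contains the definitions and statements, Section 3 some concluding remarks, and Section 4 the proofs.

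## 2 Main results

### 2.1 Notation and basic definitions

All data are rational, and all problems are assumed feasible with finite optimal value $z^I$. We write $P\subseteq\mathbb R^n_+$ for the set of feasible solutions, $P^I$ for its convex hull and $P^{LP}$ for the linear relaxation. For $T\subseteq[n]$, let $\mathbf 1_T$ be its incidence vector and let $c(T)=\sum_{j\in T}c_j$.

A *support list* is a family $\mathcal V$ of subsets of $[n]$ that covers $[n]$. The *sparse closure* $P^{\mathcal V}$ is obtained from $P^{LP}$ by adding every inequality that is valid for $P^I$ and has its support inside a member of $\mathcal V$. The optimal value over $P^{\mathcal V}$ is $z^{\mathcal V}$.

The cuts supported on $S$ describe the projection of the polyhedron $P^I$ onto $S$. As in [8], this gives the following.

**Observation 1.** *A point $x\in P^{LP}$ lies in $P^{\mathcal V}$ if and only if, for each $S\in\mathcal V$, there is a finitely-valued random $X^S\in P$ with $\mathbb E X^S_j=x_j$ for all $j\in S$.*

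We also need two parameters from [8]. Let $G$ be a graph on $V$, and let $\mathcal V\subseteq 2^V$ cover $V$. A *mixed stable set* is a collection of disjoint vertex sets, each inside a member of $\mathcal V$, with no edge joining two of them. The least number of mixed stable sets covering $V$ is $\bar\eta^{\mathcal V}(G)$. The least total weight of a fractional cover of $V$ by mixed stable sets is $\eta^{\mathcal V}(G)$.

### 2.2 Packing problems

Consider the problem

$$\text{(P)}\qquad \max\{c^Tx:\ Ax\le b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\},$$

where $A,b,c\ge0$. We assume that $A$ has no zero column, since such a variable can be deleted.

Given a partition of the variables into blocks, the *packing interaction graph* $G$ has one vertex per block. Two blocks are adjacent if some row has non-zero entries in both. A set of blocks is identified with the set of its variables. When the blocks are singletons, $G$ is the *intersection graph* of $A$.

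**Theorem 2** (Dey, Molinaro and Wang [8]). *For every block partition and every list $\mathcal V$ of sets of blocks, $z^{\mathcal V}\le\eta^{\mathcal V}(G)\,z^I$.*

We extend mixed stable sets in two ways: their members may overlap, and a variable that interacts with no other chosen variable need not belong to any member.

**Definition 3** (Overlapping mixed set). An *overlapping mixed set* is a pair $\mathcal O=(U,\mathcal M)$, where $U\subseteq[n]$ and $\mathcal M\subseteq2^U$, such that:

1. Every set in $\mathcal M$ lies inside a member of $\mathcal V$.
2. For the support $R$ of each row, either $|R\cap U|\le1$ or $R\cap U$ lies inside a member of $\mathcal M$.

The *load* $\ell_j$ of $j\in U$ is the number of sets of $\mathcal M$ containing $j$. For $p\in[0,1]^n$, define $\pi^{\mathcal O}(p)_j=p_j^{\ell_j}$ for $j\in U$ (with $0^0=1$), and $\pi^{\mathcal O}(p)_j=0$ for $j\notin U$.

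**Definition 4** (Overlapping chromatic number).

$$\theta^{\mathcal V}(A)=\sup_{p\in[0,1]^n}\ \min\Big\{\sum_{\mathcal O}y_{\mathcal O}:\ \sum_{\mathcal O}y_{\mathcal O}\,\pi^{\mathcal O}(p)\ge p,\ \ y\ge0\Big\}.$$

This number depends only on $\mathcal V$ and on the positions of the zeros of $A$.

**Definition 5.** The pair $(A,\mathcal V)$ is *$(k,r)$-sparse* if every row support lies inside a member of $\mathcal V$, every member has at most $r$ elements, and every variable belongs to at most $k$ members.

The main example is the *natural sparse closure* of [8], in which the cuts use the supports of the rows. There $r$ is the largest row support, and $k$ is the largest number of distinct maximal row supports containing one variable.

**Theorem 6.** *For every problem* (P) *and every support list,*
$$z^{\mathcal V}\le\theta^{\mathcal V}(A)\,z^I .$$
*Moreover:*

1. *In the setting of Theorem 2, $\theta^{\mathcal V}(A)\le\eta^{\mathcal V}(G)$.*
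2. *If $(A,\mathcal V)$ is $(k,r)$-sparse and the intersection graph has fractional chromatic number $\chi_f$, then $\theta^{\mathcal V}(A)\le\chi_f^{\,1-1/k}\le(kr)^{1-1/k}$.*

**Example 7** (Grid). Arrange the variables in an $r\times r$ grid. Give each horizontal and each vertical line any number of rows with that line as support, and let $\mathcal V$ consist of the lines. The cyclic diagonals form an $r$-coloring, so $\theta^{\mathcal V}(A)\le\sqrt r$. By Theorem 9 below, the factor in Theorem 2 is at least $r/2$. For $r=100$, the guarantee improves from at least $50$ to $10$.

Our main result removes a further logarithmic factor.

**Theorem 8.** *For every $k\ge2$ there is a constant $C_k$ such that, for every problem* (P) *and every list for which $(A,\mathcal V)$ is $(k,r)$-sparse with $r\ge2$,*
$$z^{\mathcal V}\le C_k\Big(\frac r{\ln r}\Big)^{1-1/k}z^I .$$

This is best possible up to the constant.

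**Theorem 9** (Tightness). *Let $k\ge2$ and $r\ge2^k$. Let $\mathcal V$ be any family of $r$-subsets of $[n]$ such that every variable lies in exactly $k$ members and two members share at most one variable; the axis-parallel lines of $[r]^k$ are an example. There is a packing integer program whose row supports are exactly the members of $\mathcal V$ and for which*
$$z^{\mathcal V}\ge\frac19\Big(\frac r{\ln r}\Big)^{1-1/k}z^I>0 .$$
*For every matrix with these row supports, $\eta^{\mathcal V}(G)\ge(1-1/k)\,r$.*

Theorem 8 also applies to lists that do not contain the rows. Put $\gamma(1,r)=1$, and put $\gamma(k,r)=C_k(r/\ln r)^{1-1/k}$ for $k,r\ge2$.

**Corollary 10.** *Let $\mathcal V$ be any support list, and suppose $\sum_iy_i\mathbf 1_{U_i}\ge\mathbf 1$ with $y\ge0$. For each $i$, let $\mathcal M_i$ be a support list on $U_i$ whose members lie inside members of $\mathcal V$. If the columns of $A$ in $U_i$ form a $(k_i,r_i)$-sparse pair with $\mathcal M_i$, then*
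$$z^{\mathcal V}\le\Big(\sum_iy_i\,\gamma(k_i,r_i)\Big)z^I.$$

Theorem 2 is the case in which every $k_i$ equals $1$.

These bounds use the pattern of the individual variables. The next result shows that the graph between blocks of unrestricted size is not enough. It extends the tight examples of [8] to all graphs and lists.

**Theorem 11.** *For every graph $G$, every list $\mathcal V$ covering its vertices and every $\epsilon>0$, there is a packing integer program with interaction graph $G$ and $z^{\mathcal V}/z^I\ge\eta^{\mathcal V}(G)-\epsilon$.*

### 2.3 Covering problems

Now consider

$$\text{(C)}\qquad \min\{c^Tx:\ Ax\ge b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\},$$

where $A,b,c\ge0$. Here the *rows* are partitioned into blocks $v\in V$. Let $J_v$ be the set of variables appearing in block $v$. In the *covering interaction graph* $G$, two blocks are adjacent if they share a variable. A set $S\subseteq V$ stands for the support $\bigcup_{v\in S}J_v$.

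It is proved in [8] that $z^I\le\bar\eta^{\mathcal V}(G)\,z^{\mathcal V}$. The exact constant turns out to be governed by cliques.

**Definition 12** (Mixed clique number). An *assignment* is a map $f:V\to\mathcal V$ with $v\in f(v)$ for all $v$. Let
$$\kappa^{\mathcal V}(G)=\min_\mu\ \max_K\ \mathbb E_{f\sim\mu}|f(K)|,$$
where $\mu$ ranges over distributions on assignments, $K$ ranges over cliques of $G$, and $f(K)=\{f(v):v\in K\}$.

**Theorem 13.** *Every problem* (C) *satisfies $z^I\le\kappa^{\mathcal V}(G)\,z^{\mathcal V}$. For every $G$ and every list covering its vertices, this constant is best possible. It is at most $\min\{\omega(G),\bar\eta^{\mathcal V}(G)\}$, where $\omega(G)$ is the clique number.*

For the list of singletons, this replaces the chromatic number by the clique number. On triangle-free graphs the earlier bound can be arbitrarily large, while ours is at most $2$.

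### 2.4 Packing-type problems with an arbitrary matrix

Finally, consider (P) with $c\ge0$ but with $A$ and $b$ of arbitrary signs. Let $G$ be the packing interaction graph, on vertex set $V$. The bound in [8] is $|V|+1-D_{\mathcal V}$, where $D_{\mathcal V}$ is an average of sizes of members of $\mathcal V$. Define

$$\tau^{\mathcal V}(G)=\max_{H}\ \min\Big\{\sum_{S\in\mathcal V}y_S:\ \sum_{S\ni v}y_S\ge1\ \ \forall v\in H,\ \ y\ge0\Big\},$$

where $H$ ranges over the connected components of $G$.

**Theorem 14.** *Every such problem satisfies $z^{\mathcal V}\le\tau^{\mathcal V}(G)\,z^I$. For every $G$ and every list covering its vertices, some instance attains this ratio. Moreover, $\tau^{\mathcal V}(G)\le|V|+1-\max_{S\in\mathcal V}|S|$.*

For a cycle of length $K$ with its edges as supports, the bound drops from $K-1$ to $K/2$.

## 3 Conclusions

The fractional mixed chromatic number is the exact worst case for packing problems when nothing is known about the blocks. Once the pattern of the variables is taken into account, sparse cuts can be polynomially stronger than it predicts.

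Two questions remain open. We have not optimized $C_k$, and we do not know the correct order when $k$ grows with $r$. We also do not know the worst-case ratio of an arbitrary individual pattern. Theorems 8 and 9 determine it, up to a factor depending on $k$, for the regular patterns of Theorem 9.

## 4 Proofs

### 4.1 Proofs for packing problems

We repeatedly use the following fact: if $0\le y\le x\in P^{LP}$ and $y$ meets the integrality requirements, then $y\in P$.

#### 4.1.1 Proof of Theorem 6

Let $x\in P^{\mathcal V}$, and let $u_j$ be the largest value of variable $j$ over $P$. Then $u_je_j\in P$, and $x_j\le u_j$ by Observation 1. Write $x_j=u_jp_j$ with $p\in[0,1]^n$.

Fix an overlapping mixed set $\mathcal O=(U,\mathcal M)$. By Observation 1, there are independent random solutions $X^M\in P$, for $M\in\mathcal M$, with $\mathbb EX^M_j=x_j$ for $j\in M$. Put $Y_j=0$ outside $U$, and
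$$Y_j=\min\big(\{u_j\}\cup\{X_j^M:M\ni j\}\big)\qquad(j\in U).$$

The vector $Y$ meets the integrality requirements. On the support of any row it is dominated by some $u_je_j$ or by some $X^M$. Hence $Y\in P$.

A minimum of numbers in $[0,1]$ is at least their product. So, for $j\in U$ with $u_j>0$,
$$\mathbb EY_j\ge u_j\prod_{M\ni j}\frac{\mathbb EX^M_j}{u_j}=u_jp_j^{\ell_j}.$$
Therefore $z^I\ge\sum_jc_ju_j\,\pi^{\mathcal O}(p)_j$. Adding these inequalities with the optimal weights of Definition 4 gives $\theta^{\mathcal V}(A)z^I\ge\sum_jc_ju_jp_j=c^Tx$.

*Part 1.* The blocks met by a row form a clique, so a row meets at most one member of a mixed stable set. A mixed stable set is thus an overlapping mixed set with all loads equal to $1$. Any fractional cover by such sets is feasible in Definition 4 for every $p$.

*Part 2.* We balance independent rounding against a conflict-free solution, as is common in approximation algorithms for label cover (see, e.g., [5]).

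The pair $([n],\mathcal V)$ is an overlapping mixed set with loads at most $k$. For each stable set $U$ of the intersection graph, $(U,\emptyset)$ is one with loads $0$. Let $a=\chi_f^{-1/k}$. Give the first pair weight $a^{1-k}/k$, and give the stable sets the weights of an optimal fractional coloring multiplied by $(k-1)a/k$.

By the AM–GM inequality, coordinate $j$ receives at least
$$\frac1k\,a^{1-k}p_j^k+\frac{k-1}k\,a\ \ge\ p_j .$$
The total weight is $\chi_f^{1-1/k}$. Finally, the intersection graph has maximum degree at most $k(r-1)$, so it is $kr$-colorable. ∎

#### 4.1.2 Proof of Theorem 8 and Corollary 10

We first prove a combinatorial rounding lemma, and then reduce the theorem to it. Call a set $T\subseteq\mathcal L$ *feasible* if $\mathbf 1_T\in P$. Subsets of feasible sets are feasible, and every feasible set has $c(T)\le z^I$.

**Definition 15.** Let $W\subseteq\mathcal L$ be a set whose singletons are feasible, and let $N,t$ be positive integers. We call $W$ *$(k,N,t)$-layered* if it comes with $k$ partitions, called *layers*, whose parts, called *classes*, satisfy the following.

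- **(L1)** A set $T\subseteq W$ is feasible whenever its intersection with every class is feasible.
- **(L2)** Each class of layer 1 is partitioned into $tN$ *groups*, and the union of any $t$ of them is feasible. Each class of another layer is partitioned into $N$ feasible groups. Groups may be empty.

These properties survive restriction to a subset of $W$. They also survive splitting a feasible class into singletons.

Merge the groups of each layer-1 class $t$ at a time, and let every class independently pick one of its $N$ groups uniformly at random. The elements picked in all $k$ layers form a feasible set. Hence
$$c(W)\le N^kz^I.\tag{1}$$

The next lemma gains a factor $\lambda$ over (1). The idea comes from the maximum load in a balls-and-bins experiment: a class of layer 1 waits for the other choices, and then takes groups that have received unusually many elements.

We use one known fact about negative association [11, 13].

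> **(NA)** Let a family of $0/1$ random variables consist of mutually independent subfamilies, in each of which at most one variable equals $1$. If $\mathcal A$ and $\mathcal B$ are increasing events determined by disjoint sets of these variables, then $\Pr(\mathcal A\cap\mathcal B)\le\Pr(\mathcal A)\Pr(\mathcal B)$.

Put $a_2=1$, and $a_k=4k\,a_{k-1}$ for $k\ge3$.

**Lemma 16.** *Let $W$ be $(k,N,t)$-layered, with $k\ge2$. Let the integer $m\ge1$ and the real $\lambda\ge1$ satisfy*
$$2\lambda^m\le\sqrt N,\qquad mt\le\sqrt N .$$
*If every class with more than one element has size at most $r_k:=mtN^k/(a_k\lambda)$, then*
$$c(W)\le26\cdot2^{k-2}\,\frac{N^k}{\lambda}\,z^I .$$

*Proof.* We use induction on $k$. Steps 1–4 treat $k=2$, where $r_2=mtN^2/\lambda\ge1$.

**Step 1: removing large pieces.** A *piece* is the intersection of a group of one layer with a class of the other layer. Pieces are feasible. Call a piece *large* if it has more than $\sqrt N$ elements.

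The large pieces that come from groups of layer 1 are disjoint, and each lies in one class of each layer. View them as the edges of a bipartite multigraph on the classes. Its maximum degree is at most $r_2/\sqrt N\le N^2/\lambda$. By König's edge-coloring theorem, it splits into at most $N^2/\lambda$ matchings. By (L1), the union of the pieces in a matching is feasible.

The same argument applies to the groups of layer 2. So the elements lying in large pieces have total value at most $2(N^2/\lambda)z^I$. Delete them. Every piece now has at most $\sqrt N$ elements.

It remains to construct a random feasible set that contains each remaining element with probability at least $\lambda/(24N^2)$.

**Step 2: cells and bins.** Let $F$ be a group of layer 1. Its intersections with the classes of layer 2 have size at most $\sqrt N\le N/(2\lambda)$. Pack these pieces, without breaking them, into *cells*, closing a cell once it has at least $N/(2\lambda)$ elements. This gives at most $1+2\lambda|F|/N$ cells, each of size at most $N/\lambda$.

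Arrange the cells of $F$ into *bins* of exactly $m$ cells, padding the last bin with empty cells. There are at most $1+2\lambda|F|/(mN)$ bins. A class of layer 1 therefore has at most
$$tN+\frac{2\lambda r_2}{mN}=3tN$$
bins, and any $t$ of them have a feasible union. Note also that no class of layer 2 meets two cells of the same bin.

**Step 3: the random set.** Let $\sigma=\lambda^m/(6N)$.

1. *Mark* each bin independently with probability $\sigma$. *Discard* an element $j$ if its layer-2 group meets a marked bin that lies in the layer-1 class of $j$ and is not the bin of $j$.
2. Each class of layer 2 independently picks one of its $N$ groups uniformly. An element is *offered* if it is not discarded and its layer-2 group is picked.
3. Given the marks, a cell contains an offered element with probability at most $1/\lambda$. Give each cell an independent coin, and call the cell *lit* if it contains an offered element or its coin shows heads. Choose the bias, as a function of the marks, so that the cell is lit with probability exactly $1/\lambda$.
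4. A bin is *active* if it is marked and all its cells are lit. In each class of layer 1 that has at most $t$ active bins, put the offered elements of the active bins into $T$.

The set $T$ meets at most $t$ groups of each layer-1 class and at most one group of each layer-2 class. By (L1) and (L2), it is feasible.

**Step 4: the probability of selecting an element.** Fix an element $j$, with bin $\beta$ and layer-1 class $S$. Let $\mathcal G$ be the event that $\beta$ is marked and $j$ is not discarded. The layer-2 group of $j$ has at most $\sqrt N$ elements in $S$, so
$$\Pr(\mathcal G)\ge\sigma(1-\sigma\sqrt N)\ge\sigma/2 .$$
Given $\mathcal G$, every other bin is marked with probability at most $\sigma$.

Let $\mathcal A\subseteq\mathcal G$ be the event that $j$ is offered and $\beta$ is active. Condition on any outcome of the marks in $\mathcal G$. Different cells of one bin depend on different layer-2 classes and different coins. Hence $\mathcal A$ has conditional probability exactly $\lambda^{1-m}/N$. For the same reason, any other marked bin $\beta'$ of $S$ is active with probability $\lambda^{-m}$.

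By the discarding rule, no layer-2 group contains undiscarded elements of both $\beta$ and $\beta'$. Thus $\mathcal A$ and the event that $\beta'$ is active are increasing events in disjoint sets of group indicators and coins. By (NA), the probability that $\beta'$ is active remains at most $\lambda^{-m}$ after we also condition on $\mathcal A$.

The conditional probability of $\mathcal A$ is the same for all outcomes of the marks in $\mathcal G$. So the marks have the same distribution given $\mathcal A$ as given $\mathcal G$. Consequently, given $\mathcal A$, the expected number of other active bins in $S$ is at most
$$3tN\sigma\lambda^{-m}=t/2 .$$
By Markov's inequality, with conditional probability at least $1/2$ there are fewer than $t$ of them, and then $j\in T$. Therefore
$$\Pr(j\in T)\ge\frac\sigma2\cdot\frac{\lambda^{1-m}}N\cdot\frac12=\frac{\lambda}{24N^2}.$$
Together with Step 1, this proves the case $k=2$.

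**Step 5: induction.** Let $k\ge3$. Each class of layer $k$ independently picks a uniformly random group. Let $O$ be the union of the picked groups.

For $h<k$, let $Y_h(j)$ count the elements of $O$ that lie in the layer-$h$ class of $j$ but outside its layer-$k$ class. These counts are independent of the event $j\in O$, and each has mean at most $r_k/N$. Define
$$W'=\{j\in O:\ Y_h(j)<2kr_k/N\ \text{ for all }h<k\}.$$
Markov's inequality and a union bound give $\Pr(j\in W')\ge1/(2N)$. Fix an outcome with $c(W')\ge c(W)/(2N)$.

The set $W'$ has a feasible intersection with every class of layer $k$. So the first $k-1$ layers make it $(k-1,N,t)$-layered. Let $S$ be a class of one of these layers.

- If $S\cap W'$ lies inside one class of layer $k$, then it is feasible, and we split it into singletons.
- Otherwise it contains elements $j,j'$ from different classes of layer $k$. Every element of $S\cap O$ lies outside at least one of these two classes. Hence $|S\cap W'|<4kr_k/N=r_{k-1}$.

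The induction hypothesis now applies to $W'$, and $c(W)\le2Nc(W')$ finishes the proof. ∎

In the rest of this subsection, $\lesssim$ hides a factor depending only on $k$, and $L=\ln r$. By Theorem 6, we may assume that $r$ is large in terms of $k$.

**Lemma 17.** *Let $(A,\mathcal V)$ be $(k,r)$-sparse. Let $W$ be $(k,N,t)$-layered with classes of size at most $r$, where $t=2^i$, and suppose $te_j\in P$ for all $j\in W$. Put $q=tLN^k/r$. Then*
$$c(W)\lesssim(i+1)\,\frac r{tL}\,\ln(1+q)\,z^I .$$

*Proof.* Let $\delta=1/(8k)$. Choose $q_0\ge e$, depending only on $k$, such that $\delta\xi\ge2a_k\ln\xi$ for all $\xi\ge q_0$.

**Case 1: $q\le q_0$.** We have $N^k=qr/(tL)$ and $q\lesssim\ln(1+q)$, so (1) suffices.

**Case 2: $q>q_0$ and $\max\{q,t\}>r^\delta$.** The intersection graph is $kr$-colorable, and $t\mathbf 1_U\in P$ for every stable set $U\subseteq W$. Hence $c(W)\le(kr/t)z^I$. This suffices, because
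$$(i+1)\ln(1+q)\ge\max\{\ln t,\ln q\}\ge\delta L.$$

**Case 3: $q_0<q\le r^\delta$ and $t\le r^\delta$.** Put
$$m=\lfloor\delta L/\ln q\rfloor,\qquad\lambda=\frac{mq}{a_kL}.$$
Then $1\le m\le L$ and $m\ge\delta L/(2\ln q)$. It follows that $1\le\lambda\le q$, and so $\lambda^m\le r^\delta$.

For large $r$ we have $N^k\ge r/(tL)\ge\sqrt r$. Therefore
$$\sqrt N\ge r^{2\delta}\ge Lr^\delta\ge\max\{2\lambda^m,\ mt\}.$$
Moreover, $r_k=tLN^k/q=r$. Lemma 16 applies and gives
$$c(W)\lesssim\frac{N^k}\lambda\,z^I=\frac{a_kr}{mt}\,z^I\lesssim\frac r{tL}\,(\ln q)\,z^I.\qquad∎$$

*Proof of Theorem 8.* Let $x\in P^{\mathcal V}$, with random solutions $X^S$ as in Observation 1. Let $D_0=\{j\in\mathcal L:0<x_j<1\}$. Rounding down the integer coordinates of $x$ gives a feasible solution (a standard step, used also in [4]). Hence $\sum_{j\notin D_0}c_jx_j\le2z^I$.

**Types.** Let $j\in D_0$ and $j\in S\in\mathcal V$. Since $X^S_j$ is a non-negative integer,
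$$x_j\le\sum_{i\ge0}2^i\Pr(X^S_j\ge2^i).$$
As $\sum_{i\ge0}(i+1)^{-2}<2$, there is an index $i=i(S,j)$ with
$$\Pr(X^S_j\ge2^i)\ge\frac{x_j}{2^{i+1}(i+1)^2}.\tag{2}$$

Color the members of $\mathcal V$ independently and uniformly with $k$ colors. Let $D_1\subseteq D_0$ consist of the variables whose supports all receive different colors. Each variable of $D_0$ qualifies with probability at least $k!/k^k$. So we can fix a coloring with $\sum_{D_0}c_jx_j\lesssim\sum_{D_1}c_jx_j$.

The *type* of $j\in D_1$ is the vector $(i_1,\dots,i_k;s)$ defined as follows. The integer $s\ge0$ satisfies $2^{-s-1}<x_j\le2^{-s}$. If $j$ lies in a support $S$ of color $h$, then $i_h=i(S,j)$; otherwise $i_h=0$.

**One type.** Let $D$ be the set of variables of a fixed type, and let $i=\max_hi_h$. For this type, renumber the colors so that $i_1=i$. Put
$$t=2^i,\qquad N=2^{s+2}(i+1)^2 .$$

For each support $S$ of color $h$, draw $2^{i_h}N$ independent copies of $X^S$. Each copy $X$ defines the set $\{j\in D\cap S:X_j\ge2^{i_h}\}$. These sets have two properties.

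- The union of any $2^{i_h}$ of them is feasible. Indeed, its incidence vector is dominated by the average of the corresponding copies.
- By (2), each of them contains a given $j\in D\cap S$ with probability at least $1/(2^{i_h}N)$. So together they cover $j$ with probability at least $1-1/e>1/2$.

Make these draws independently for all supports. Let $W$ consist of the variables of $D$ that are covered for every support containing them, and fix an outcome with $c(W)\ge2^{-k}c(D)$.

Layer $h$ of $W$ consists of the non-empty sets $W\cap S$ with $S$ of color $h$, together with singletons for the remaining variables. It is a partition because $W\subseteq D_1$. Property (L1) holds because every row support lies inside a member of $\mathcal V$.

To obtain (L2), restrict the sampled sets of each support to $W$ and make them disjoint. In layers $h\ge2$, also merge them $2^{i_h}$ at a time. Each added singleton class gets one non-empty group. Finally, (2) shows that each $j\in W$ has value at least $t$ in some feasible solution, so $te_j\in P$.

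We may now apply Lemma 17 with $q=tLN^k/r$. Since
$$2^{-s}=\frac{4(i+1)^2}N=4(i+1)^2\Big(\frac{tL}{qr}\Big)^{1/k},$$
we obtain
$$\sum_{j\in D}c_jx_j\le2^{k-s}c(W)\lesssim\frac{(i+1)^3}{2^{\,i(1-1/k)}}\cdot\frac{\ln(1+q)}{q^{1/k}}\cdot\Big(\frac rL\Big)^{1-1/k}z^I.\tag{3}$$

**Summing over types.** Fix $(i_1,\dots,i_k)$ and let $s$ vary. Then $q$ runs through a geometric sequence with ratio $2^k$. The terms $q^{-1/k}\ln(1+q)$ are at most $q^{1/2}$ for $q\le1$, and are $\lesssim q^{-1/(2k)}$ for $q\ge1$. Their sum is therefore $\lesssim1$.

At most $(i+1)^k$ vectors $(i_1,\dots,i_k)$ have maximum $i$, and $\sum_i(i+1)^{k+3}2^{-i/2}$ converges. Summing (3) over all types gives $c^Tx\lesssim(r/L)^{1-1/k}z^I$. ∎

*Proof of Corollary 10.* Let $x\in P^{\mathcal V}$, and delete the variables outside $U_i$. The smaller problem has optimum at most $z^I$. By Observation 1, $x|_{U_i}$ lies in its closure for the list $\mathcal M_i$. Theorem 8, or Theorem 6 if $k_i=1$, gives $\sum_{j\in U_i}c_jx_j\le\gamma(k_i,r_i)z^I$. Add these inequalities with weights $y_i$. ∎

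#### 4.1.3 Proof of Theorem 9

Let $N=\lceil(r/\ln r)^{1/k}\rceil$, so that $2\le N\le2(r/\ln r)^{1/k}$. Give each pair $(S,j)$ with $j\in S\in\mathcal V$ an independent uniform label in $[N]$. We maximize $\sum_jx_j$ over $x\in\mathbb Z^n_+$, subject to the following rows for each $S\in\mathcal V$:

$$x_j+\frac1{2r}\sum_{h\in S}x_h\le\frac32\qquad\text{for }j\in S,$$

$$x_j+x_{j'}+\frac1{2r}\sum_{h\in S}x_h\le\frac32\qquad\text{for }j,j'\in S\text{ with different labels in }S.$$

These rows have support exactly $S$. The solutions are the vectors $\mathbf 1_T$ such that, for every $S$, all elements of $T\cap S$ have the same label in $S$.

The point $\mathbf 1/N$ satisfies all rows. The elements of $S$ with a given label form a feasible set, since any other support meets $S$ at most once. Choosing this label uniformly and using Observation 1, we get $z^{\mathcal V}\ge n/N$.

We have $|\mathcal V|=kn/r$. For $g:\mathcal V\to[N]$, let $Z_g$ count the variables that have label $g(S)$ in each of their supports $S$. Then $z^I=\max_gZ_g$, and $Z_g$ is binomial with parameters $n$ and $N^{-k}$. Hence
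$$\mathbb E\,2^{z^I}\le\sum_g\mathbb E\,2^{Z_g}\le N^{kn/r}\exp(nN^{-k}).$$

Now $rN^{-k}\le\ln r$, and $k\ln N\le2\ln r$ because $r\ge2^k$. So some labeling has $z^I\le3n\ln r/(r\ln2)$. For this labeling,
$$\frac{z^{\mathcal V}}{z^I}\ge\frac{r\ln2}{3N\ln r}\ge\frac{\ln2}6\Big(\frac r{\ln r}\Big)^{1-1/k}\ge\frac19\Big(\frac r{\ln r}\Big)^{1-1/k}.$$

It remains to bound $\eta$. Each variable is the intersection of two supports, so the blocks must be singletons. Let $U$ be the union of a mixed stable set. Let $j$ belong to its member $M$, where $M\subseteq S\in\mathcal V$.

Every other support $S'\ni j$ meets $U$ only in $j$. Indeed, a second element would be adjacent to $j$, so it would lie in $M$ and hence in $S\cap S'$. Thus $(k-1)|U|\le|\mathcal V|=kn/r$, and
$$\eta^{\mathcal V}(G)\ge \frac{n}{\max|U|}\ge\Big(1-\frac1k\Big)r.\qquad∎$$

#### 4.1.4 Proof of Theorem 11

Like the examples in [8], the construction uses partitions whose parts have small intersections. For $N\ge2$, let $\Omega=[N]^{\mathcal V}$, and define the *slabs*
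$$\Omega_{S,a}=\{\alpha\in\Omega:\alpha_S=a\}\qquad(S\in\mathcal V,\ a\in[N]).$$
Each slab has $|\Omega|/N$ points, and two different slabs share at most $|\Omega|/N^2$ points.

Write $\eta=\eta^{\mathcal V}(G)$. By linear programming duality, there are rational vertex weights $w\ge0$ of total $\eta$ such that every mixed stable set has weight at most $1$. Block $v$ is a copy of $\Omega$, and each of its variables has objective coefficient $w_vN/|\Omega|$.

Call a set $T=(T_v)_{v\in V}$ *admissible* if:

1. Each $T_v$ lies in a slab $\Omega_{S,a}$ with $v\in S$.
2. For each edge $uv$ with $T_u,T_v\ne\emptyset$, both sets lie in a common slab $\Omega_{S,a}$ with $u,v\in S$.

Admissibility passes to subsets. A minimal inadmissible set $C$ has at least two elements, and it lies in one block or in two adjacent blocks. Take the rows $\sum_{j\in C}x_j\le|C|-1$ for all such $C$, and the rows $x_j\le1$. For each edge, add a redundant row $x_j+x_{j'}\le2$ joining its two blocks. The interaction graph is then $G$, and the integer solutions are the admissible sets.

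The point $\mathbf 1/N$ satisfies all rows. For $S\in\mathcal V$, choose $a$ uniformly, and set $T_v=\Omega_{S,a}$ for $v\in S$ and $T_v=\emptyset$ otherwise. Observation 1 then gives $\mathbf 1/N\in P^{\mathcal V}$, so $z^{\mathcal V}\ge\eta$.

In an admissible set, call $v$ *large* if $|T_v|>|\Omega|/N^2$. Such a $T_v$ lies in a unique slab, and adjacent large vertices have the same slab. So the components of the subgraph induced by the large vertices form a mixed stable set. A large vertex contributes at most $w_v$, and any other vertex at most $w_v/N$. Hence $z^I\le1+\eta/N$, and we let $N\to\infty$. ∎

### 4.2 Proof for covering problems (Theorem 13)

Write $\kappa=\kappa^{\mathcal V}(G)$.

**Upper bound.** As in the frequency bound for set cover [12], we charge each variable once for every partial solution that uses it. Let $x\in P^{\mathcal V}$. For each variable $j$, the set $K_j=\{v:j\in J_v\}$ is a clique.

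Fix an assignment $f$, and put $J^S=\bigcup_{v:f(v)=S}J_v$. By Observation 1, some feasible solution costs no more than $x$ on $J^S$. Let $y^S$ be this solution with its coordinates outside $J^S$ set to zero. It satisfies all rows of the blocks assigned to $S$.

The coordinatewise maximum of the vectors $y^S$ is therefore feasible, and
$$z^I\le\sum_{S\in\mathcal V}\sum_{j\in J^S}c_jx_j=\sum_j|f(K_j)|\,c_jx_j .$$
Averaging over an optimal distribution of $f$ gives $z^I\le\kappa\,c^Tx$.

**Comparison.** Clearly $\kappa\le\omega(G)$. Next take a cover by $\bar\eta^{\mathcal V}(G)$ mixed stable sets. Send each vertex to one of their members that contains it, and send each member to one support that contains it. A clique meets at most one member of each mixed stable set. So this assignment shows $\kappa\le\bar\eta^{\mathcal V}(G)$.

**Tightness.** By the minimax theorem, there is a rational probability vector $w$ on the non-empty cliques such that $\sum_Kw_K|f(K)|\ge\kappa$ for every assignment $f$.

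Use $\Omega$ and its slabs from Section 4.1.4, with $N>|V|$. For each non-empty clique $K$ and each $\alpha\in\Omega$, introduce an integer variable $x_{K,\alpha}$ of cost $w_KN/|\Omega|$. Following [8], we also give each block $v$ an expensive private integer variable $y_v$, here of cost $\kappa$.

For $v\in S\in\mathcal V$ and $a\in[N]$, let
$$B_{v,S,a}=\{(K,\alpha):\ v\in K,\ \alpha\in\Omega_{S,a}\}.$$
For every $D\subseteq\{(K,\alpha):v\in K\}$ that meets all the sets $B_{v,S,a}$, block $v$ has the row
$$y_v+\sum_{(K,\alpha)\in D}x_{K,\alpha}\ge1 .$$
Two blocks share a variable exactly when they lie in a common clique, so the interaction graph is $G$.

Each such $D$ meets $N$ disjoint sets, so $(x,y)=(\mathbf 1/N,0)$ satisfies all rows. Given $S\in\mathcal V$, choose $a$ uniformly. Set $x_{K,\alpha}=1$ exactly when $\alpha_S=a$, set $y_v=1$ exactly when $v\notin S$, and set all other values to zero. This solution is feasible, and its mean agrees with $(\mathbf 1/N,0)$ on the support of $S$. Hence $z^{\mathcal V}\le1$.

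An integer solution with $y\ne0$ costs at least $\kappa$, so suppose $y=0$. For each $v$, the support of $x$ contains some $B_{v,S,a}$. Otherwise the zero $x$-variables of block $v$ would form a set $D$ whose row is violated. Put $f(v)=S$.

For a clique $K$ with $|f(K)|=d$, the support of $x_{K,\cdot}$ contains $d$ different slabs. It therefore has at least $(d/N)(1-|V|/N)|\Omega|$ points. Summing the costs gives $z^I\ge(1-|V|/N)\kappa$, and we let $N\to\infty$. ∎

### 4.3 Proof for problems with an arbitrary matrix (Theorem 14)

**Upper bound.** The problem is a product over the components $H$ of $G$. So $z^I=\sum_Hz_H$, where $z_H$ is the optimum of component $H$.

Let $x\in P^{\mathcal V}$, and let $g_v\ge0$ be the objective value of its block $v$. Observation 1, together with the non-negativity of $c$ and of the variables, gives $\sum_{v\in S\cap H}g_v\le z_H$ for every $S\in\mathcal V$. Adding these inequalities with the weights of an optimal fractional cover of $H$ gives $\sum_{v\in H}g_v\le\tau^{\mathcal V}(G)z_H$. Now sum over $H$.

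**Comparison.** A largest member of $\mathcal V$, together with one member for each vertex outside it, covers $V$.

**Tightness.** We extend the construction with antipodal points that [8] uses for stars. Let $H$ attain the maximum in the definition of $\tau^{\mathcal V}(G)$. By duality, there are rational weights $w\ge0$ on $H$, of total $\tau^{\mathcal V}(G)$, with $w(S\cap H)\le1$ for all $S\in\mathcal V$.

In $\{0,1\}^{\mathcal V\cup\{*\}}$, the $2|\mathcal V|$ points $e_S$ and $\mathbf 1-e_S$, for $S\in\mathcal V$, are distinct. Block $v$ has integer variables $(\xi^v,y_v)$, constrained to the convex hull of the points
$$(e_S,\ \mathbf 1[v\in S])\quad\text{and}\quad(\mathbf 1-e_S,\ \mathbf 1[v\in S]),\qquad S\in\mathcal V .$$
These are the only integer points of that hull. Add the equations $\xi^u=\xi^v$ for all edges $uv$, and maximize $\sum_{v\in H}w_vy_v$. The interaction graph is $G$.

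In an integer solution, all blocks of $H$ encode the same $S$. Hence $0<z^I\le1$.

Now consider the point with $\xi^v=\mathbf 1/2$ and $y_v=1$ for all $v$. It satisfies the linear relaxation, because every $v$ lies in some support. On the blocks of any $S\in\mathcal V$, it agrees with the average of the two solutions in which all $\xi^v$ equal $e_S$ or all equal $\mathbf 1-e_S$. By Observation 1 it lies in $P^{\mathcal V}$, so $z^{\mathcal V}\ge\tau^{\mathcal V}(G)$. ∎
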